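\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RH}{\mathbb{RH}_\infty}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Finite Horizon Analysis of LTV Systems with Time-Invariant IQCs\\
Can Require Filters of Exponential Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many filter states are needed to certify a finite
gain for an uncertain linear time-varying (LTV) system on a horizon
$[0,T]$. The certificate is an integral quadratic constraint (IQC) with a
time-invariant filter and a constant middle matrix. The uncertainty
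channel is scalar and has no feedthrough. The plant is piecewise smooth,
with jumps in the $r$-th derivatives of its input and output matrices. A
lower bound on the filter order is proved for all such IQCs that admit two
constant gains. Suppose the plant is periodic, one of the gains produces
growth at rate $\alpha>0$, and the dominant mode is coupled to the jumps.
Then the order is at least a constant times $T^{-2}e^{\alpha T/(2r+1)}$. A
construction with $D$-scales attains this exponent for a family of
first-order plants with norm-bounded time-invariant uncertainty. For the
same plants, a time-varying middle matrix gives a finite bound with no
filter states.
\end{abstract}

\section{Introduction}

This paper establishes a limit on the finite horizon robustness test of
Seiler, Moore, Meissen, Arcak and Packard \cite{seiler17}. That test
covers a perturbation $\Delta$ by an integral quadratic constraint (IQC)
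\cite{megretski97}, given by a linear time-invariant (LTI) filter $\Psi$
and a middle matrix $M$. It then solves a differential matrix inequality
or Riccati equation in the states of the plant and the filter. For LTI
uncertainty, $M$ is taken to be constant and the test is refined by
raising the order of $\Psi$. The plant in the robot example of
\cite{seiler17} is obtained by linear interpolation of sampled state
matrices, so its coefficients have corners.

Such corners, however slight, can make this refinement exponentially
expensive. One corner converts a high-frequency input into a small change
of state. The feedback loop amplifies that change, and a later corner
converts it back into a high-frequency output. At most frequencies well
above its order, a rational filter acts like a constant. It cannot
discount the late output relative to the early input, so the test fails
if the amplification is too large.

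The main contribution is a lower bound on the filter order, together with
a construction showing that its exponent is optimal. Throughout, the
uncertainty channel is scalar without feedthrough, and the plant is
piecewise smooth with jumps in the $r$-th derivatives
(Section~\ref{sec:prob}). First, the order is bounded below in terms of
the amplification between two jumps (Section~\ref{sec:lower}). This holds
for every IQC with LTI filter and constant $M$ that is valid for two
constant gains. For a periodic plant that one of the gains destabilizes,
the bound is exponential in $T$ under a nondegeneracy condition. Next,
$D$-scales of order $e^{\sigma T/(2r+1)+o(T)}$ are constructed whenever a
small gain condition holds with a weight of decay rate $\sigma$
(Section~\ref{sec:upper}). The bounds meet for a family of periodic
first-order plants with norm-bounded LTI uncertainty
(Section~\ref{sec:ex}). There,
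\[
 \text{least order giving any finite bound}
 =(\text{worst-case gain})^{\frac{1}{2r+1}+o(1)} .
\]
The exponent is $1$ for switched coefficients, $1/3$ for linear
interpolation, and $1/7$ for cubic splines. For general plants the two
bounds need not meet.

The closest earlier work enlarges the class of IQCs. The standard filter
bases are described in \cite{veenman16}, and terminal costs are added in
\cite{scherer18}. Both fall under the lower bound. Parameter-varying and
time-varying IQCs are developed in \cite{pfifer15,fry21,buch20}, and
\cite{pfifer15} shows their benefit numerically. Exponential weights are
used in \cite{hu16,boczar17} to certify decay rates. The difficulty of
choosing a basis and an order on a finite horizon is noted in
\cite{couthures26}. To the author's knowledge, none of these works bounds
the required order from below. Lower bounds of a similar kind for Lyapunov
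functions of switched systems appear in \cite{ahmadi16}. The proofs below
borrow the loop transformation of multiplier theory \cite{desoer75}, the
covering argument of Cartan's lemma \cite{levin96}, and cutoffs made by
convolving box functions \cite[Theorem 1.3.5]{hormander90}.

\textbf{Notation:} The $\mathcal{L}_2[0,T]$ norm and inner product are
$\|\cdot\|$ and $\langle f,y\rangle=\int_0^T f^*y\,dt$. Vector and matrix
norms are written $|\cdot|$, and $\partial:=d/dt$. A transfer function
acts causally on $[0,T]$ from zero initial conditions. The jump of $f$ at
a point is $[f]$, and $\hat f$ is the Fourier transform. All system data
are real. A real quadratic inequality extends to complex signals by adding
the inequalities for the real and imaginary parts. The letter $c$ denotes
positive constants that may change from line to line. They do not depend
on $T$, on the IQC, or on the signals.

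\section{Problem Formulation}
\label{sec:prob}

\subsection{Uncertain LTV Systems}

The plant $G$ is
\begin{equation}
\label{eq:G}
 \dot x=Ax+Bw+B_d d,\qquad v=Cx+D_v d,\qquad e=C_e x+D_w w+D_d d,
\end{equation}
with $x(0)=0\in\mathbb{R}^{n_x}$ and scalar signals $v,w$. All matrices
are bounded, piecewise continuous functions on $[0,\infty)$. The loop is
closed by $w=\Delta(v)$, where $\Delta$ belongs to a set $\Del$. Let $g$
be the map from $w$ to $v$ when $d=0$, and let $\Phi_\delta(t,\tau)$ be
the transition matrix of $A+\delta BC$.

\begin{defn}
Let $r\ge0$ be an integer. $G$ is of \underline{class $r$} if there is a
set of knots, pairwise at least $2h$ apart for some $h\in(0,1]$, such that:
\begin{enumerate}
\item Away from the knots, $A,B,C$ are infinitely differentiable, and each
derivative is bounded on $[0,\infty)$.
\item $B^{(i)}$ and $C^{(i)}$ are continuous for $0\le i<r$, and $A^{(i)}$
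is continuous for $0\le i<r-1$.
\end{enumerate}
The \underline{jump vectors} at a knot are
\[
 J_B:=[B^{(r)}]-[A^{(r-1)}]B,\qquad J_C:=[C^{(r)}]+C[A^{(r-1)}],
\]
where the terms in $A$ are omitted if $r=0$.
\end{defn}

Piecewise constant, linear and cubic spline interpolation of bounded data
on a uniform grid give classes $0$, $1$ and $3$. The jump vectors have the
following meaning. At a knot $t_i$, consider the functions
\begin{equation}
\label{eq:kernels}
 t\mapsto\Phi_\delta(t_i,t)B(t),\qquad t\mapsto C(t)\Phi_\delta(t,t_i).
\end{equation}
By the Leibniz rule their derivatives of order less than $r$ are
continuous at $t_i$, and their $r$-th derivatives jump by $J_B$ and $J_C$.
This holds for every $\delta$, because $BC$ is as smooth as $B$ and $C$.

\subsection{Time-Invariant IQCs}

\begin{defn}
A \underline{time-invariant IQC} is a pair $(\Psi,M)$ with
$\Psi\in\RH^{n_z\times2}$ and $M$ constant and symmetric. Its
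\underline{order} $\nu$ is the degree of the least common denominator of
the entries of $\Psi$. Set
\[
 \Q(v,w):=\langle z,Mz\rangle,\qquad
 z:=\Psi\begin{bmatrix}v\\w\end{bmatrix}.
\]
The IQC is \underline{valid} for $\Delta$ if $\Q(v,\Delta(v))\ge0$ for all
$v\in\mathcal{L}_2[0,T]$.
\end{defn}

Every realization of $\Psi$ has at least $\nu$ states. The pair may depend
on $T$ and need only be valid on that horizon. No sign or block structure
is imposed on $M$. Terminal costs on the state $x_\psi$ of a minimal
realization \cite{scherer18} are included. Such a cost is the integral of
a constant quadratic form in $(x_\psi,v,w)$, and the filter with this
output has the same order.

\begin{ex}
\label{ex:D}
A $D$-scale is an IQC with $\Q(v,w)=\|\psi v\|^2-\|\psi w\|^2$ for a
column $\psi$ with entries in $\RH$. It is valid for all LTI $\Delta$ with
$\|\Delta\|_\infty\le1$, since $\Delta$ is causal and commutes with $\psi$
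\cite{balakrishnan02}. The parameterization used in \cite{seiler17} is
\begin{equation}
\label{eq:basis}
 \psi=M_{11}^{1/2}
 \begin{bmatrix}1&(s+\Omega)^{-1}&\cdots&(s+\Omega)^{-\nu}\end{bmatrix}^T,
 \qquad M_{11}\succeq0,\quad \Omega>0 .
\end{equation}
\end{ex}

\subsection{The Robust Performance Test}

A valid IQC \emph{certifies} the induced $\mathcal{L}_2$ gain $\gamma$ if,
for some $\epsilon>0$, all solutions of \eqref{eq:G} satisfy
\begin{equation}
\label{eq:test}
 \Q(v,w)+\|e\|^2-\gamma^2\|d\|^2\le-\epsilon(\|w\|^2+\|d\|^2).
\end{equation}
This is the integrated form of the matrix inequality and Riccati
conditions in \cite[Theorems 1 and 6, Corollary 8]{seiler17}. For the
$\mathcal{L}_2$-to-Euclidean gain, $\|e\|$ is replaced by $|e(T)|$. In
both cases, setting $d=0$ gives
\begin{equation}
\label{eq:feas}
 \Q(gw,w)\le-\epsilon\|w\|^2\qquad\forall w\in\mathcal{L}_2[0,T].
\end{equation}
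Conversely, \eqref{eq:feas} gives \eqref{eq:test} after $M$ is scaled up
and $\gamma$ is taken large. An IQC that satisfies \eqref{eq:feas} for
some $\epsilon>0$ is called \emph{feasible}.

Let $\nu_*(T)$ be the least order of a feasible time-invariant IQC that is
valid for all $\Delta\in\Del$. Below this order the test gives no finite
bound, whatever storage function or algorithm is used.

\section{Lower Bound on the Filter Order}
\label{sec:lower}

\subsection{Amplification Between Two Knots}

The next theorem limits the amplification that a filter of given order can
accommodate. It needs only two constant gains in $\Del$. Thus it applies
to real parameters, to LTI dynamic uncertainty, and to sector-bounded or
slope-restricted nonlinearities.

\begin{thm}
\label{thm:lower}
Let $G$ be of class $r$ and let $\delta_0\ne\delta_1$ be real. There is a
constant $c$, depending only on $(G,r,h,\delta_0,\delta_1)$, with the
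following property. Suppose a time-invariant IQC of order $\nu$ is
feasible on $[0,T]$ and valid for the gains $\delta_0$ and $\delta_1$. Let
$t_1<t_2$ be knots in $[h,T-h]$ and set $\Phi:=\Phi_{\delta_1}(t_2,t_1)$.
Then
\begin{equation}
\label{eq:lower}
 |J_C(t_2)\,\Phi\,J_B(t_1)|\le
 c\left(\Omega^{2r+1}+\frac{|\Phi|}{\Omega}\right)
\end{equation}
for every integer $\Omega\ge\Omega_\nu:=384\,n(1+\log n)^2/h$, where
$n:=4\nu+1$.
\end{thm}

The proof is given in Section~\ref{sec:lowerproof}. It uses two lemmas.
The first replaces the IQC by two polynomials. For an input $f$, solve
$v=gw$, $w=\delta_1v+f$, and define $Ff:=w-\delta_0v$. Explicitly,
\begin{equation}
\label{eq:F}
 (Ff)(t)=f(t)+(\delta_1-\delta_0)
 \int_0^tC(t)\Phi_{\delta_1}(t,\tau)B(\tau)f(\tau)\,d\tau .
\end{equation}

\begin{lem}
\label{lem:mult}
Under the assumptions of Theorem~\ref{thm:lower}, there are nonzero
polynomials $p,q$ of degree at most $2\nu$ such that
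\begin{equation}
\label{eq:mult}
 \re\langle q(\partial)\phi,\,Fp(\partial)\phi\rangle\ge0
 \qquad\forall\phi\in C_c^\infty(0,T).
\end{equation}
\end{lem}

\begin{proof}
Let $\beta$ be the least common denominator of $\Psi$, and write
$\Psi\,[1\ \ \delta_i]^T=N_i/\beta$ with polynomial columns $N_i$. Take
$f\ne0$, let $(v,w)$ be as above, and set $y:=Ff$. Then $w\ne0$ and
\[
 (\delta_1-\delta_0)(v,w)=(y,\delta_1y)-(f,\delta_0f).
\]
The form $\Q$ is negative on the left side by feasibility. It is
nonnegative on each of the two pairs on the right by validity. Expanding
it gives
\[
 \re\left\langle \tfrac{N_0}{\beta}f,\;M\tfrac{N_1}{\beta}y\right\rangle>0 .
\]
Define $p(s):=\beta(s)\beta(-s)$ and $q(s):=N_1(-s)^TMN_0(s)$. Choose
$f=p(\partial)\phi$ with $\phi\ne0$, and let $\xi:=\beta^{-1}y$. Since
$\phi$ has compact support in $(0,T)$, integration by parts turns the
inner product into
\[
 \langle N_0(\partial)\beta(-\partial)\phi,\,MN_1(\partial)\xi\rangle
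 =\langle q(\partial)\phi,\beta(\partial)\xi\rangle
 =\langle q(\partial)\phi,y\rangle .
\]
This proves \eqref{eq:mult}. The strict inequality shows that $q\neq0$.
\end{proof}

\subsection{High-Frequency Test Signals}

The second lemma supplies many localized oscillations on which
$p(\partial)$ and $q(\partial)$ act almost as constants, wherever their
roots lie. Fix $\chi_0\in C_c^\infty(-3h/4,3h/4)$ equal to $1$ on
$[-h/2,h/2]$.

\begin{lem}
\label{lem:packet}
Let $n\ge1$, and let $p,q$ be nonzero polynomials with $\deg(pq)\le n$.
Let $\Omega\ge384\,n(1+\log n)^2/h$ be an integer. There are a function
$\chi\in C_c^\infty(-h,h)$ and a set $E$ of at least $\Omega/2$ integers
in $[\Omega,2\Omega)$ with the following property. For $k\in E$ and
$u\in\{p,q\}$, the value $u(jk)$ is nonzero, and
\[
 \chi_{u,k}:=\frac{u(\partial+jk)\chi}{u(jk)}
\]
equals $1$ near $0$ and satisfies $|\hat\chi_{u,k}|\le2|\hat\chi_0|$.
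\end{lem}

\begin{proof}
Set $\ell:=1+\log n$ and $K:=\Omega/(12n)\ge32\ell^2/h$. Call an integer
$k\in[\Omega,2\Omega)$ bad if, for some $i\ge1$, the interval
$(k-Ki,k+Ki)$ contains the imaginary parts of at least $i$ roots of $pq$,
counted with multiplicity. Choose one such interval for each bad $k$, and
pass to a minimal subfamily with the same union. No point lies in three
intervals of this subfamily, so their indices $i$ sum to at most $2n$.
Each interval contains at most $3Ki$ integers. Hence at most
$6Kn=\Omega/2$ integers are bad.

Let $E$ consist of the others. For $k\in E$, the $i$-th nearest root to
$jk$ is at distance at least $Ki$. Therefore
\begin{equation}
\label{eq:growth}
 \left|\frac{u(jk+j\omega)}{u(jk)}\right|
 \le\prod_{i=1}^n\left(1+\frac{|\omega|}{Ki}\right).
\end{equation}

Set $a:=h/(4\ell)$. Let $\chi$ be the convolution of $\chi_0$ with the
uniform probability densities on $[-a/i,a/i]$, $i=1,\ldots,n$. Since
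$\sum_i a/i\le h/4$, the function $\chi$ is supported in $(-h,h)$ and
equals $1$ on $[-h/4,h/4]$. Thus $\chi_{u,k}=1$ near $0$.

Put $y:=a|\omega|$ and $\eta:=1/(Ka)\le1/(8\ell)$. The transform of the
$i$-th density is bounded by $\min(1,i/y)$. By \eqref{eq:growth},
\[
 |\hat\chi_{u,k}(\omega)|\le|\hat\chi_0(\omega)|
 \prod_{i=1}^n\left(1+\frac{\eta y}{i}\right)\min\left(1,\frac iy\right).
\]
Each factor with $i\le y/4$ equals $i/y+\eta\le1/2$. If $y\ge4n$, all
factors are of this kind. Otherwise there are $\lfloor y/4\rfloor$ of
them, and the remaining factors have product at most
$e^{\eta y\ell}\le e^{y/8}$. The full product is then at most
$2^{1-y/4}e^{y/8}\le2$.
\end{proof}

Two consequences will be used. By Fourier inversion, each derivative of
$\chi_{u,k}$ is bounded independently of $(u,k,n)$. Also,
$\sum_k|\hat\chi_0(\omega-k)|$ is bounded in $\omega$, so the
Cauchy--Schwarz inequality and Parseval's theorem give
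\begin{equation}
\label{eq:bessel}
 \int\Big|\sum_{k\in E}a_ke^{jk\tau}\chi_{u,k}(\tau)\Big|^2d\tau
 \le c\sum_{k\in E}|a_k|^2
\end{equation}
for all coefficients $a_k$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:lowerproof}

Take $p,q$ from Lemma~\ref{lem:mult} and $E,\chi$ from
Lemma~\ref{lem:packet}. Multiplying $q$ by a positive number preserves
both lemmas. Hence it can be assumed that $1$ is a median of
$|q(jk)/p(jk)|$ over $E$. The sets
\[
 E_1:=\{k\in E:|q(jk)|\le|p(jk)|\},\qquad
 E_2:=\{k\in E:|q(jk)|\ge|p(jk)|\}
\]
then have at least $\Omega/4$ elements each. Define
\[
 \phi_1(t_1+\tau):=\sum_{k\in E_1}\frac{e^{jk\tau}\chi(\tau)}{p(jk)},\qquad
 \phi_2(t_2+\tau):=\sum_{k\in E_2}\frac{e^{jk\tau}\chi(\tau)}{q(jk)} .
\]
These are supported in the disjoint windows $I_i:=(t_i-h,t_i+h)$. Write
$f_i:=p(\partial)\phi_i$ and $y_i:=q(\partial)\phi_i$. Note that
$u(\partial)(e^{jk\tau}\chi)=u(jk)e^{jk\tau}\chi_{u,k}$. By the choice of
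$E_1$ and $E_2$, each of $f_1,y_1,f_2,y_2$ is a translate of a sum as in
\eqref{eq:bessel} with $|a_k|\le1$. All four have norm at most
$c\sqrt\Omega$.

Apply \eqref{eq:mult} to $\phi_1+\zeta\phi_2$ with $|\zeta|=1$. Causality
gives $\langle y_1,Ff_2\rangle=0$. By \eqref{eq:F}, the compression of $F$
to either window has norm at most $c$. A suitable choice of $\zeta$
therefore yields
\begin{equation}
\label{eq:cross}
 |\langle y_2,Ff_1\rangle|
 \le|\langle y_1,Ff_1\rangle|+|\langle y_2,Ff_2\rangle|\le c\,\Omega .
\end{equation}

The left side can be evaluated from \eqref{eq:F}:
\begin{equation}
\label{eq:factor}
 \langle y_2,Ff_1\rangle=(\delta_1-\delta_0)
 \left(\int_{I_2}\overline{y_2(t)}\,C(t)\Phi_{\delta_1}(t,t_2)\,dt\right)\Phi
 \left(\int_{I_1}\Phi_{\delta_1}(t_1,t)B(t)f_1(t)\,dt\right).
\end{equation}
Integrate each oscillatory term by parts $r+2$ times on both sides of the
knot. The envelopes $\chi_{u,k}$ equal $1$ near the knot and have
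uniformly bounded derivatives. By the discussion of \eqref{eq:kernels},
the terms with frequency $k$ in the two integrals are
\[
 (jk)^{-r-1}\big(J_C(t_2)+O(1/k)\big)\quad\text{and}\quad
 (-jk)^{-r-1}\big(J_B(t_1)+O(1/k)\big).
\]
The implied constants depend only on $(G,r,h,\delta_1)$. Set
$S_i:=\sum_{k\in E_i}k^{-r-1}\ge2^{-r-3}\Omega^{-r}$. Then
\eqref{eq:factor} equals
\[
 (\delta_1-\delta_0)\,S_1S_2
 \big(J_C(t_2)\Phi J_B(t_1)+O(|\Phi|/\Omega)\big).
\]
Comparison with \eqref{eq:cross} gives \eqref{eq:lower}. \qed

\medskip
The test signals vanish outside $I_1\cup I_2$. The theorem therefore also
holds for a time-varying $M(t)$ that takes one and the same constant value
on both windows.

\subsection{Periodic Plants}

For a periodic plant the amplification is governed by the Floquet
multipliers. The hypothesis below says that a dominant mode is excited by
$J_B$ and observed by $J_C$.

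\begin{cor}
\label{cor:periodic}
Let $G$ be of class $r$, with $A,B,C$ of period $T_0$, and let $\Del$
contain two real gains $\delta_0\ne\delta_1$. At a knot $t_1$, let
$\Xi:=\Phi_{\delta_1}(t_1+T_0,t_1)$ have spectral radius
$e^{\alpha T_0}>1$. Assume $J_C(zI-\Xi)^{-1}J_B$ has a pole $z_0$ of
modulus $e^{\alpha T_0}$. Then, for all large $T$,
\[
 \nu_*(T)\ge\frac{1}{cT^2}\exp\left(\frac{\alpha T}{2r+1}\right).
\]
\end{cor}

\begin{proof}
By periodicity, assume $t_1\ge h$. Let $a_k:=J_C\Xi^kJ_B$, and let
$(z-z_0)\sum_i\pi_iz^i$ be the denominator of $\sum_ka_kz^{-k-1}$ in
lowest terms. Then $\sum_i\pi_ia_{k+i}$ is a fixed nonzero multiple of
$z_0^k$. Hence for each large $T$ there is a $k$ with
\[
 t_1+kT_0\le T-h,\qquad |a_k|\ge e^{\alpha T}/c,\qquad
 |\Xi^k|\le cT^{n_x}e^{\alpha T}.
\]
Apply Theorem~\ref{thm:lower} with $t_2=t_1+kT_0$ and
$\Omega=\lceil\max(\Omega_\nu,T^{n_x+1})\rceil$. For large $T$ the term
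$c|\Phi|/\Omega$ is at most $|a_k|/2$. Thus
$e^{\alpha T}\le c\Omega^{2r+1}$, which forces
$\Omega_\nu\ge e^{\alpha T/(2r+1)}/c$. The claim follows from the
definition of $\Omega_\nu$.
\end{proof}

\section{Construction of $D$-Scales}
\label{sec:upper}

Let $\mu>0$ be a nonincreasing function. The time-varying IQC with
$\Psi=I$ and $M(t)=\mu(t)^2\operatorname{diag}(1,-1)$ is valid for every
causal contraction. The next theorem converts it into a time-invariant
$D$-scale.

\begin{thm}
\label{thm:upper}
Let $G$ be of class $r$. Let $\mu:[0,\infty)\to(0,1]$ be continuous and
nonincreasing. Assume there are $\sigma,\kappa>0$ and $\rho\in(0,1)$ such
that
\begin{equation}
\label{eq:weight}
 \mu(t)\ge\kappa^{-1}e^{-\sigma t},\qquad
 \mu(t)|\Phi_0(t,\tau)|\le\kappa\mu(\tau),\qquad
 \|\mu\,gw\|\le\rho\|\mu w\|
\end{equation}
for all $t\ge\tau\ge0$, all horizons and all $w$. Then for each
$\varepsilon>0$ and all large $T$, a $D$-scale of the form
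\eqref{eq:basis} with
\[
 \nu\le\exp\left(\Big(\frac{\sigma}{2r+1}+\varepsilon\Big)T\right)
\]
certifies the induced $\mathcal{L}_2$ gain
$\gamma=e^{(\sigma+\varepsilon)T}$.
\end{thm}

\begin{proof}
The weight $\mu$ is applied only below a cutoff frequency $\Omega$. Higher
frequencies receive a constant intermediate weight. Set
\[
 \theta:=e^{\sigma T/2},\quad
 \Lambda:=e^{(\frac{\sigma}{2r+1}+\frac\varepsilon3)T},\quad
 \Omega:=\Lambda e^{\varepsilon T/3},\quad
 \nu:=\lfloor\Omega e^{\varepsilon T/3}\rfloor .
\]
Let $\iota$ denote any quantity that decays exponentially in $T$,
uniformly in the signals. It absorbs powers of $T$. For example,
$\theta\Lambda^{-r-1/2}=\iota$. Fix an even integer $m\ge\max(r,4)$ so
large that
\begin{equation}
\label{eq:m}
 \theta(\Lambda/\Omega)^m=\iota,\qquad
 \theta^2\nu\,(\Omega T/\nu)^{m/2}=\iota .
\end{equation}
Define two filters and two norms by
\[
 L:=\Big(\frac{\Omega}{s+\Omega}\Big)^m,\quad
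 H:=\Big(\frac{s}{s+\Omega}\Big)^m,\quad
 \|y\|_\mu:=\|\theta\mu y\|,\quad
 \|y\|_X^2:=\|Ly\|_\mu^2+\|Hy\|^2 .
\]
Appendix~\ref{sec:app} shows that, for large $T$, every signal $y$ and
every solution of \eqref{eq:G} satisfy
\begin{equation}
\label{eq:key}
 \|y\|\le c\theta\|y\|_X,\qquad
 \|v\|_X\le\rho\|w\|_X+\iota\N,\qquad
 \|e\|\le cT\theta\N,
\end{equation}
where $\N:=\|w\|_X+e^{\varepsilon T/2}\theta\|d\|$.

Next, $\|\cdot\|_X$ is approximated by a $D$-scale norm. Let $\pi$ be the
positive measure on $[0,T]$ with $\pi([0,\tau])=\theta^2\mu(T-\tau)^2$.
Its mass is at most $\theta^2$, and Fubini's theorem gives
\[
 \|Ly\|_\mu^2=\int\|e^{-s\tau}Ly\|^2\,d\pi(\tau).
\]
In the variable $z=(\Omega-s)/(\Omega+s)$,
\[
 e^{-s\tau}L=\Big(\frac{1+z}2\Big)^m
 \exp\Big(-\Omega\tau\frac{1-z}{1+z}\Big).
\]
Each differentiation in $z$ costs at most a factor
$c\,\Omega T|1+z|^{-2}$. The derivative of order $m/2$ is therefore
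bounded by $c(\Omega T)^{m/2}$ on the unit disc. So for $i\ge m$ the
$i$-th Taylor coefficient is at most $c(\Omega T/i)^{m/2}$. By
\eqref{eq:m}, the Taylor polynomial $R_\tau$ of degree $\nu$ satisfies
$\|R_\tau-e^{-s\tau}L\|_\infty\le\iota\theta^{-2}$.

The filters $R_\tau$ and $H$ are real combinations of
$1,\ldots,(s+\Omega)^{-\nu}$. Hence there is an $M_{11}\succeq0$ for which
\eqref{eq:basis} gives
\[
 \|\psi y\|^2=\int\|R_\tau y\|^2\,d\pi(\tau)+\|Hy\|^2 .
\]
By the triangle inequality and \eqref{eq:key},
$\big|\|\psi y\|-\|y\|_X\big|\le\iota\theta^{-1}\|y\|\le\iota\|y\|_X$. For
large $T$, the estimates \eqref{eq:key} now imply
\begin{align*}
 \|\psi v\|^2-\|\psi w\|^2
 &\le-\tfrac{1-\rho^2}{2}\|w\|_X^2+ce^{\varepsilon T}\theta^2\|d\|^2,\\
 \|e\|^2+\|w\|^2+\|d\|^2
 &\le cT^2\theta^2\big(\|w\|_X^2+e^{\varepsilon T}\theta^2\|d\|^2\big).
\end{align*}
Multiply $M_{11}$ by a sufficiently large constant times $T^2\theta^2$ and
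add the two inequalities. This gives \eqref{eq:test} for every
$\gamma^2\ge cT^2e^{\varepsilon T}\theta^4$. For large $T$ this includes
$\gamma=e^{(\sigma+\varepsilon)T}$.
\end{proof}

Every plant of class $r$ satisfies \eqref{eq:weight} with
$\mu=e^{-\sigma t}$ and $\sigma$ large, because its matrices are bounded
and $g$ has no feedthrough. For norm-bounded LTI uncertainty, the required
order is therefore at most exponential. A plant without knots is of class
$r$ for all $r$, and then order $e^{o(T)}$ suffices.

\section{Examples}
\label{sec:ex}

\subsection{Exact Exponent for Periodic First-Order Plants}

Consider the scalar plant
\begin{equation}
\label{eq:scalar}
 \dot x=a(t)x+b(t)(w+d),\qquad v=e=b(t)x .
\end{equation}

\begin{thm}
\label{thm:exact}
Let \eqref{eq:scalar} be periodic and of class $r$, with $J_BJ_C\ne0$ at
some knot. Assume $a+b^2$ is nonnegative with mean value $\alpha>0$. Let
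$\Del$ be a subset of the unit ball of $\RH$ that contains the gain $1$
and one other constant gain. Then the worst-case induced $\mathcal{L}_2$
gain is $e^{\alpha T+o(T)}$, and
\[
 \lim_{T\to\infty}\frac{\log\nu_*(T)}{T}=\frac{\alpha}{2r+1}.
\]
The limit is the same if only $D$-scales of the form \eqref{eq:basis} are
allowed.
\end{thm}

\begin{proof}
The gain $\delta_1=1$ gives $\Phi_1(t,\tau)=\exp\int_\tau^t(a+b^2)$.
Corollary~\ref{cor:periodic} gives the lower bound on $\nu_*$. Take $d=b$
on the first period and $d=0$ afterwards. The output over the last full
period shows that the worst-case gain is at least $e^{\alpha T}/c$.

For $\rho\in(0,1)$ define $\mu(t):=\exp\big(-\int_0^t(a+b^2/\rho)\big)$.
If $d=0$ then
\[
 \partial|\mu x|^2=2\mu^2\big(\re(\bar vw)-|v|^2/\rho\big).
\]
Integration and the Cauchy--Schwarz inequality give
$\|\mu v\|\le\rho\|\mu w\|$. The other conditions in \eqref{eq:weight}
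hold with $\sigma$ equal to the mean of $a+b^2/\rho$.
Theorem~\ref{thm:upper} gives both upper bounds as $\rho\to1$ and
$\varepsilon\to0$.
\end{proof}

For instance, take $a=0$ and $b=1+\eta b_r$, where $b_r$ is a nonconstant
periodic spline of degree $r$ with simple knots. For every $\eta\ne0$ the
least order is $e^{\alpha T/(2r+1)+o(T)}$, and $\alpha\to1$ as $\eta\to0$.

At $\eta=0$ the plant is $g=1/s$, and a small filter is enough. Following
the idea of Rota's similarity theorem \cite{rota60}, take
$\psi=(\frac{s}{s+1})^\nu[1\ \ g\ \cdots\ g^\nu]^T$. With
$w':=(\frac s{s+1})^\nu w$, the form telescopes to
\[
 \Q(gw,w)=\|g^{\nu+1}w'\|^2-\|w'\|^2 .
\]
The map $w\mapsto w'$ is invertible on $[0,T]$, and
$\|g^{\nu+1}\|\le T^{\nu+1}/(\nu+1)!$. This $D$-scale is feasible once
$\nu+1\ge2.72\,T$. Thus the exponential order is caused by the time
variation, however small it is.

The gain to be certified need not be large. Replace the output in
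\eqref{eq:scalar} by $e=\mu v$, with $\mu$ as in the proof. This does not
change $\nu_*(T)$. The time-varying IQC $\|\mu w\|\le\|\mu v\|$, which has
no filter states, gives $\|e\|\le\frac{\rho}{1-\rho}\|d\|$ on every
horizon.

\subsection{An Integrator with Two Switches}

The constants in Theorem~\ref{thm:lower} are large. For $D$-scales and one
simple plant, a direct argument gives an explicit bound.

\begin{thm}
\label{thm:gate}
Let $T\ge3$. In \eqref{eq:scalar}, let $a=0$ and let $b$ be the indicator
function of $[1,T-1]$. Every feasible $D$-scale has order $\nu$ satisfying
\[
 \nu+1\ge\frac{e^{T-3}}{42\,(T-2)} .
\]
\end{thm}

\begin{proof}
Let $\beta$ be the least common denominator of $\psi$, and set $N:=\nu+1$
and $\eta:=1/(4N)$. Consider the polynomials $P$ of degree less than $2N$
for which $P(e^{-s\eta})/\beta(s)$ is entire. They form a space of
dimension at least $N$. Let $\{P_k\}$ be a basis with orthonormal
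coefficient vectors, and form its normalized reproducing kernel on the
diagonal:
\[
 K(z):=\frac1{2N}\sum_kP_k(z)\overline{P_k(1/\bar z)}
 =\sum_{|i|<2N}K_iz^i .
\]
Bessel's inequality gives $0\le K\le1$ on the unit circle. Hence
$|K_i|\le1$. The dimension count gives $K_0\ge1/2$.

Let $\phi$ be the piecewise linear function with $\phi(i\eta)=K_i$,
supported in $[-1/2,1/2]$. Its Laplace transform is $K(e^{-s\eta})$ times
that of a hat function. It is therefore divisible by $\beta$, and
$|\hat\phi(\omega)|\le\min(\eta,4/(\eta\omega^2))$. Set
$\lambda:=1-1/(T-2)$ and $f_\tau(t):=(\dot\phi-\lambda\phi)(t-\tau)$.
Divisibility by $\beta$ implies that $\psi f_\tau$ is supported in
$[\tau-1/2,\tau+1/2]$. Thus $\|\psi f_\tau\|$ has the same value for all
$\tau\in[1/2,T-1/2]$. This value is positive by feasibility. Scale $\psi$
so that it equals $1$.

Let $v$ solve $v=g(\lambda v+f_1)$. Feasibility gives
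$\|\psi v\|\le\lambda\|\psi v\|+1$, so $\|\psi v\|\le T-2$. Direct
integration gives $v(t)=\phi(t-1)-K_0e^{\lambda(t-1)}$ on $[1,T-1]$, and
$v=0$ elsewhere. As a distribution, $(\partial-\lambda)v$ is the
restriction of $f_1$ to $[1,3/2]$ plus an impulse of size $K_0e^{T-3}$ at
$T-1$.

Let $W$ be the causal filter with impulse response
$(\partial-\lambda)f_{1/2}$. Then $\|W\|_\infty\le4/\eta+\eta$, and
\[
 Wv=\int_1^{3/2}f_1(\tau)f_{\tau+1/2}\,d\tau+K_0e^{T-3}f_{T-1/2} .
\]
Apply $\psi$ and take norms. Since $\|\psi Wv\|\le\|W\|_\infty\|\psi v\|$
and $|f_1|\le2/\eta+1$, it follows that
\[
 \tfrac12e^{T-3}\le(4N+\tfrac12)+(16N+\tfrac14)(T-2)\le21N(T-2).\qedhere
\]
\end{proof}

For $T=20$, a $D$-scale of order $54$ is feasible for the plain
integrator. If the uncertainty channel is switched off during the first
and last second, then no $D$-scale of order below $31{,}000$ is feasible.

\section{Conclusions}

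This paper showed that time-invariant IQCs can need exponentially many
filter states to give any finite bound for a piecewise smooth LTV plant.
The obstruction is large amplification between two knots, and it does not
arise when that amplification is modest. The optimal exponent was found
for a family of periodic first-order plants. For that family, no
time-invariant IQC improves on the exponent of the standard $D$-scales,
while a decreasing weight in $M(t)$ removes the need for a filter. The
exact exponent for general plants, and the extension to several
uncertainty channels, are not settled here.

\begin{thebibliography}{99}
\small

\bibitem{ahmadi16}
A.~A. Ahmadi and R.~M. Jungers.
Lower bounds on complexity of Lyapunov functions for switched linear systems.
\emph{Nonlinear Analysis: Hybrid Systems}, 21, 2016.

\bibitem{balakrishnan02}
V.~Balakrishnan.
Lyapunov functionals in complex $\mu$ analysis.
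\emph{IEEE Trans. Automatic Control}, 47, 2002.

\bibitem{boczar17}
R.~Boczar, L.~Lessard, A.~Packard, and B.~Recht.
Exponential stability analysis via integral quadratic constraints.
arXiv:1706.01337, 2017.

\bibitem{buch20}
J.~Buch and P.~Seiler.
Finite horizon robust synthesis using integral quadratic constraints.
arXiv:2006.01985, 2020.

\bibitem{couthures26}
A.~Couthures, G.~Bianchin, and J.~M. Hendrickx.
Worst-case finite-horizon analysis of perturbed LQR via the performance
estimation problem. arXiv:2610.29910, 2026.

\bibitem{desoer75}
C.~A. Desoer and M.~Vidyasagar.
\emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.

\bibitem{fry21}
J.~M. Fry, D.~Abou Jaoude, and M.~Farhood.
Robustness analysis of uncertain time-varying systems using integral
quadratic constraints with time-varying multipliers.
\emph{Int. J. Robust and Nonlinear Control}, 2021. doi:10.1002/rnc.5299.

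\bibitem{hormander90}
L.~H\"ormander.
\emph{The Analysis of Linear Partial Differential Operators I}.
Springer, 2nd edition, 1990.

\bibitem{hu16}
B.~Hu and P.~Seiler.
Exponential decay rate conditions for uncertain linear systems using
integral quadratic constraints.
\emph{IEEE Trans. Automatic Control}, 61, 2016.

\bibitem{levin96}
B.~Ya. Levin.
\emph{Lectures on Entire Functions}. American Mathematical Society, 1996.

\bibitem{megretski97}
A.~Megretski and A.~Rantzer.
System analysis via integral quadratic constraints.
\emph{IEEE Trans. Automatic Control}, 42:819--830, 1997.

\bibitem{pfifer15}
H.~Pfifer and P.~Seiler.
Robustness analysis with parameter-varying integral quadratic constraints.
In \emph{American Control Conference}, 2015.

\bibitem{rota60}
G.-C. Rota.
On models for linear operators.
\emph{Comm. Pure Appl. Math.}, 13, 1960.

\bibitem{scherer18}
C.~W. Scherer and J.~Veenman.
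Stability analysis by dynamic dissipation inequalities: On merging
frequency-domain techniques with time-domain conditions.
arXiv:1803.05804, 2018.

\bibitem{seiler17}
P.~Seiler, R.~M. Moore, C.~Meissen, M.~Arcak, and A.~Packard.
Finite horizon robustness analysis of LTV systems using integral quadratic
constraints. \emph{Automatica}, 100:135--143, 2019.
Numbering follows arXiv:1711.07248.

\bibitem{veenman16}
J.~Veenman, C.~W. Scherer, and H.~K\"oro\u{g}lu.
Robust stability and performance analysis based on integral quadratic
constraints. \emph{European Journal of Control}, 31, 2016.

\end{thebibliography}

\appendix
\section{Proof of the Estimates \eqref{eq:key}}
\label{sec:app}

This appendix completes the proof of Theorem~\ref{thm:upper} and keeps its
notation. The plant is split into a smooth part and a small remainder at
the knots. The low and high frequencies of the output are then estimated
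separately.

Write $\|y\|_{1,\mu}$ and $\|y\|_{\infty,\mu}$ for the $\mathcal{L}_1$ and
$\mathcal{L}_\infty$ norms of $\theta\mu y$ on $[0,T]$. Since
$(\kappa\theta)^{-1}\le\theta\mu\le\theta$, each weighted norm is within a
factor $c\theta$ of its unweighted version. The filters
$\Omega/(s+\Omega)$ and $\Lambda/(s+\Lambda)$ are contractions in all of
these norms. Indeed, their impulse responses are probability densities and
$\mu$ is nonincreasing.

\subsection{Filter Inequalities}

Choose polynomials $U,V$ with $U(z)z^m+V(z)(1-z)^m=1$. Setting
$z=\Omega/(s+\Omega)$ gives $y=ULy+VHy$. Therefore
\begin{equation}
\label{eq:bezout}
 \|y\|+\|y\|_\mu\le c\theta\|y\|_X,\qquad
 \|y\|_\infty\le c(\|Ly\|_\infty+\|Hy\|_\infty).
\end{equation}
This includes the first estimate in \eqref{eq:key}. Setting instead
$z=\Lambda/(s+\Lambda)$ gives
$\Lambda^{m-i}s^i=z^{m-i}(1-z)^i(U\Lambda^m+Vs^m)$. Thus, for $\xi$ with
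$m$ derivatives in $\mathcal{L}_2$ and zero initial data,
\begin{equation}
\label{eq:interp}
 \Lambda^{m-i}\|\partial^i\xi\|
 \le c\big(\|\partial^m\xi\|+\Lambda^m\|\xi\|\big),\qquad 0\le i\le m .
\end{equation}
The same argument applies with $m+1$ in place of $m$.

Let $Z(t)$ be a $C^{2m}$ matrix function with $|Z^{(i)}|\le c\Lambda^i$
for $0\le i\le2m$. Repeated use of
$Z(\partial+\Omega)=(\partial+\Omega)Z-\dot Z$ gives
\[
 L(Zy)=\sum_{i=0}^m\binom mi(-1)^i(s+\Omega)^{-i}\big(Z^{(i)}Ly\big).
\]
The terms with $i\ge1$ have weighted norm at most
$c(\Lambda/\Omega)\|Ly\|_\mu$. Next apply $\Omega^{-m}\partial^m$ to this
identity, noting that $H=\Omega^{-m}\partial^mL$. The Leibniz rule and
\eqref{eq:interp} bound the result by
$c\|Hy\|+c(\Lambda/\Omega)^m\|Ly\|$. By \eqref{eq:m},
\begin{equation}
\label{eq:comm}
 \|L(Zy)-ZLy\|_\mu\le\iota\|Ly\|_\mu,\qquad
 \|H(Zy)\|\le c\|Hy\|+\iota\|Ly\|_\mu .
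\end{equation}

\subsection{Splitting the Plant}

First, $A$ is made smooth. Near each knot $t_i$ use the coordinates
$x=Px'$, where
\[
 P(t):=I+\chi_1(t-t_i)\big(\Phi_0(t,t_i)-I\big).
\]
Here $\chi_1$ is a fixed smooth cutoff equal to $1$ near $0$. Its support
lies in $(-h,h)$ and is small enough that $|P-I|\le1/2$. The new state
matrix $P^{-1}(AP-\dot P)$ vanishes near the knots, so it is smooth with
bounded derivatives. The derivatives of $P$ of order less than $r$ are
continuous, so the plant remains of class $r$. Its input-output behavior
is unchanged, and \eqref{eq:weight} holds with a larger $\kappa$. These
coordinates are used from now on.

Next write $B=\bar B+\tilde B$, where on $[t_i,t_i+1/\Lambda]$
\[
 \tilde B(t):=\chi_1\big(\Lambda(t-t_i)\big)
 \sum_{k=r}^{2m}[B^{(k)}](t_i)\,\frac{(t-t_i)^k}{k!},
\]
and $\tilde B=0$ elsewhere. Split $C=\bar C+\tilde C$ in the same way.
Then \eqref{eq:comm} applies to $Z=A,\bar B,\bar C$. There are at most
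$cT$ knots in $[0,T]$, so
\begin{equation}
\label{eq:rough}
 |\tilde B|\le c\Lambda^{-r},\qquad
 \theta\big(\|\tilde B\|+\|\tilde C\|\big)
 \le c\sqrt T\,\theta\Lambda^{-r-1/2}=\iota .
\end{equation}
The definition of $\N$ also gives $\|d\|+\|d\|_\mu\le\iota\N$.

\subsection{Low Frequencies}

By \eqref{eq:weight}, the solution of $\dot\xi=A\xi+R$, $\xi(0)=0$,
satisfies $\|\xi\|_{\infty,\mu}\le\kappa\|R\|_{1,\mu}$. Let $x_L$ be the
solution for $R=BLw$. Together with \eqref{eq:bezout}, this gives
\begin{equation}
\label{eq:state}
 \|x_L\|_{\infty,\mu}\le c\sqrt T\N,\qquad
 \|x\|_{\infty,\mu}\le c\sqrt T\theta\N .
\end{equation}
The difference $Lx-x_L$ is the solution for
\[
 R=\big(L(Ax)-ALx\big)+\big(L(\bar Bw)-\bar BLw\big)
   +L(\tilde Bw)-\tilde BLw+L(B_dd).
\]
The first two terms are bounded by \eqref{eq:comm}. The third satisfies
$\|L(\tilde Bw)\|_{1,\mu}\le\|\tilde B\|\,\|w\|_\mu\le\iota\N$ by
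\eqref{eq:bezout} and \eqref{eq:rough}. The fourth is bounded in the same
way, and the fifth is at most $\iota\N$. Hence
$\|R\|_{1,\mu}\le\iota(\|Lx\|_{\infty,\mu}+\N)$. For large $T$ it follows
that
\begin{equation}
\label{eq:Lx}
 \|Lx-x_L\|_{\infty,\mu}\le\iota\N,\qquad
 \|Lx\|_{\infty,\mu}\le c\sqrt T\N .
\end{equation}
The output satisfies
\[
 Lv-Cx_L=\big(L(\bar Cx)-\bar CLx\big)+\bar C(Lx-x_L)
 +L(\tilde Cx)-\tilde Cx_L+L(D_vd).
\]
By \eqref{eq:comm}--\eqref{eq:Lx}, each term has norm at most $\iota\N$ in
$\|\cdot\|_\mu$. Since $Cx_L=gLw$, the last condition in
\eqref{eq:weight} gives
\begin{equation}
\label{eq:Lv}
 \|Lv\|_\mu\le\rho\|Lw\|_\mu+\iota\N .
\end{equation}

\subsection{High Frequencies}

Apply $H$ to the state equation. Use \eqref{eq:comm} and \eqref{eq:Lx} for
the terms $Ax$ and $\bar Bw$, and use
$\|\tilde Bw\|\le c\Lambda^{-r}\theta\N$ for the remainder. This gives
\[
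 \|H\dot x\|\le c\|Hx\|+c(1+\theta\Lambda^{-r})\N .
\]
Inequality \eqref{eq:interp}, with $m+1$ in place of $m$, $i=m$ and
$\xi=Lx$, gives
\[
 \|Hx\|\le c\Lambda^{-1}\|H\dot x\|+c(\Lambda/\Omega)^m\|Lx\|
 \le c\Lambda^{-1}\|H\dot x\|+\iota\N .
\]
For large $T$ these two bounds imply $\|Hx\|\le\iota\N$ and
$\|H\dot x\|\le c\theta\N$. Since $Hx$ starts at zero,
$\|Hx\|_\infty\le c\sqrt T\theta\N$. By \eqref{eq:bezout} and
\eqref{eq:Lx},
\begin{equation}
\label{eq:xinf}
 \|x\|_\infty\le c\sqrt T\theta\N .
\end{equation}
It now follows from \eqref{eq:comm} and \eqref{eq:rough} that
\[
 \|Hv\|\le\|H(\bar Cx)\|+\|\tilde C\|\,\|x\|_\infty+c\|d\|\le\iota\N .
\]
Together with \eqref{eq:Lv}, this proves the second estimate in
\eqref{eq:key}. The third follows from $\|e\|\le c(\|x\|+\|w\|+\|d\|)$,
\eqref{eq:bezout} and \eqref{eq:xinf}. \qed

\end{document}
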